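# The max-flow min-cut property and deletion-ideal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $S\subseteq\{0,1\}^n$ is *cube-ideal* if its cuboid is an ideal clutter, and *deletion-ideal* if in addition $S\setminus\{x\}$ is cube-ideal for every $x\in S$. We prove that the cuboid of a deletion-ideal set has the max-flow min-cut property. This was conjectured by Abdi and Cornuéjols, who proved it under the further assumption that adding any one point also preserves cube-idealness. The proof rests on a structure theorem for deletion-ideal sets.

## 1 Introduction

Let $S\subseteq\{0,1\}^n$. The *cuboid* of $S$, written $\mathrm{cuboid}(S)$, is the family of subsets of $\{1,\dots,2n\}$ with incidence vectors $(z_1,1-z_1,\dots,z_n,1-z_n)$, $z\in S$. Let $A$ be the matrix with these vectors as rows. Each $\kappa\in\mathbb Z_+^{2n}$ gives a dual pair of linear programs

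$$(P)\ \ \min\{\kappa^\top x: Ax\ge \mathbf 1,\ x\ge \mathbf 0\},\qquad (D)\ \ \max\{\mathbf 1^\top y: A^\top y\le\kappa,\ y\ge \mathbf 0\}.$$

The cuboid is *ideal* if $(P)$ always has an integral optimum, and has the *max-flow min-cut property* if $(D)$ always does. The second property implies the first, and $S=\{000,110,101,011\}$ shows that the converse can fail.

Abdi and Cornuéjols [1, Theorem 1.2] proved that whenever it fails, idealness can be destroyed by deleting one point from $S$ or by adding one. They conjectured that a deletion always suffices [1, Conjecture 1.1]. We prove their conjecture.

**Theorem 1.1.** *Let $S\subseteq\{0,1\}^n$. If $\mathrm{cuboid}(S)$ is ideal but lacks the max-flow min-cut property, then $\mathrm{cuboid}(S\setminus\{x\})$ is nonideal for some $x\in S$.*

Stating the structure theorem behind this result takes a few definitions.

A *literal* is a function $z_i$ or $1-z_i$. A *clause* $C$ is a set of literals on distinct coordinates. We write $C(z)$ for their sum and identify $C$ with the inequality $C(z)\ge1$. A set is *cube-ideal* if its cuboid is ideal. Equivalently, its convex hull is described by clauses and the bounds $\mathbf 0\le z\le\mathbf 1$ [2]. The empty set counts as cube-ideal. We call $S$ *deletion-ideal* if $S$ and all the sets $S\setminus\{x\}$, $x\in S$, are cube-ideal.

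Two clauses *clash* in a coordinate if they have opposite literals on it. A *triad* consists of three clauses, any two of which clash in exactly two coordinates, with only three coordinates involved in these clashes. A system of clauses is *tame* if it has no triad and any two of its clauses with a common literal clash in at least two coordinates.

We identify points with subsets of the coordinate set $E$, and put $S\triangle x:=\{y\triangle x:y\in S\}$. The *moves* at $x\in S$ are the minimal nonempty members of $S\triangle x$, and their number is the *degree* of $x$. The *move graph* joins $x$ to $x\triangle N$ for each move $N$ at $x$. A *ring* is a set whose move graph is a cycle.

Two coordinates are *duplicates* if they are equal throughout $S$ or complementary throughout $S$. A nonempty set is *reduced* if it has no constant coordinate and no duplicates. Dropping a constant coordinate, or one of two duplicates, does not affect deletion-idealness.

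**Theorem 1.2.** *A reduced set is deletion-ideal if, and only if, up to the order of the coordinates it is a product*
$$Z_1\times\cdots\times Z_r\times T\qquad(r\ge0),$$
*where each $Z_i$ is a deletion-ideal ring and $T$ is the set of $0,1$ solutions of a tame system, possibly in zero variables.*

We do not list the deletion-ideal rings. This is not needed, because every ring has the following rounding property, from which Theorem 1.1 will follow.

**Theorem 1.3.** *Let $S$ be deletion-ideal, let $p\in\mathrm{conv}(S)$, and let $k\ge1$ be an integer. Then there are $z^1,\dots,z^k\in S$ with $\lfloor kp\rfloor\le z^1+\cdots+z^k\le\lceil kp\rceil$.*

In particular, $\mathrm{conv}(S)$ has the integer decomposition property.

### 1.1 The notion of deletion-idealness

The proofs in [1] use excluded minors. That route is not directly available here, as deletion-idealness is not preserved by projection. For example, the convex hull of
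$$\{1000,\ 1010,\ 0110,\ 1001,\ 1101,\ 0111\}$$
is given by $z_1\le1$, $z_1+z_2\ge1$, $z_1+z_3\ge1$, $z_1+z_2+z_3\le2$, $z_1+z_3+z_4\le2$ and $z_1+z_2-z_4\le1$. Deleting one of the six points adds, respectively,
$$z_3+z_4\ge1,\quad z_1+z_3\le1,\quad z_2\le z_4,\quad z_4\le z_2,\quad z_1+z_2\le1,\quad z_3+z_4\le1.$$
So the set is deletion-ideal. Yet dropping the last coordinate and then deleting $100$ leaves $\{110,101,011\}$, which is not cube-ideal.

We work instead with the cone of $\mathrm{conv}(S)$ at each vertex, where deletion-idealness becomes a min-max relation (§2). In §3 we reduce Theorem 1.2 to three statements, which are proved in §4–§7. Theorems 1.3 and 1.1 are proved in §8.

### 1.2 Related notions and work

The closest result is the structure theorem of [1], for sets that stay cube-ideal under both the deletion and the addition of a point. The exceptional set $C_8$ of §6 appears there, as does the strategy of growing a special restriction one coordinate at a time. Additions alone lead to the resistant sets of [3]. Deletion-ideal sets need not be resistant, as the solutions of $z_1+z_2\ge1$, $z_3+z_4\ge1$ show. The moves at $x$ form an induced clutter of $S\setminus\{x\}$ in the sense of [2].

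Systems whose clauses pairwise clash twice describe Lee's cropped cubes [8]. Tame systems are extremal instances of the Lovász Local Lemma in the sense of [7], and include the systems describing sink-free orientations of graphs. Our rounding of rings is the familiar one for circular-ones matrices, as in [4]. Passing from two colours to $k$ colours by repeated rebalancing, as in §8, is a standard idea from the theory of balanced matrices [5, 6].

## 2 Moves

Sums and inequalities of points refer to incidence vectors, and we often omit the braces around a singleton. A *restriction* of $S$ is obtained by fixing some coordinates, which may then be kept or dropped. We write $S[z_i=0]$ and $S[z_i=1]$ for single restrictions, and
$$S(x,X):=\{y\in S:x\triangle y\subseteq X\}.$$
Replacing $S$ by $S\triangle x$ is *twisting*. Restriction, projection and twisting preserve cube-idealness [2]. Hence restriction and twisting preserve deletion-idealness.

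The move graph of any set is connected, by induction on the distance between two points. The move graph of a restriction is an induced subgraph. Hence in a ring, the points with a given value of a given coordinate form an arc of the cycle.

**Remark 2.1.** *If a nonempty cube-ideal set has no constant coordinate, then its convex hull contains $\frac12\mathbf 1$. If it is reduced, then its convex hull is full-dimensional.*

Indeed, every valid clause has at least two literals. A clause that is tight on the whole set is tight at $\frac12\mathbf 1$, so it has exactly two literals and yields duplicates.

Suppose $\mathbf 0\in S$. A *representation* of $z\in\mathrm{cone}(S)$ is an equation $z=\sum\lambda_t t$ with positive *weights* $\lambda_t$ and *terms* $t\in S\setminus\{\mathbf 0\}$. Let $\gamma(z)$ be the largest total weight of a representation, and call a representation attaining it *optimal*. Let $\tau(z)$ be the minimum of $z(W):=\sum_{i\in W}z_i$ over the sets $W$ that meet every point of $S\setminus\{\mathbf 0\}$. Clearly $\gamma\le\tau$. Representations *at* another point $x$ are taken in $S\triangle x$.

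**Lemma 2.2.** *Let $S$ be cube-ideal with $\mathbf 0\in S$. Then $S\setminus\{\mathbf 0\}$ is cube-ideal if, and only if, $\gamma=\tau$ on $\mathrm{cone}(S)$.*

*Proof.* The total weights of the representations of $z$ form an interval. So a point $z\in\mathrm{conv}(S)$ lies in $\mathrm{conv}(S\setminus\{\mathbf 0\})$ exactly when $\gamma(z)\ge1$. It satisfies all clauses valid for $S\setminus\{\mathbf 0\}$ exactly when $\tau(z)\ge1$. This proves sufficiency. Conversely, if $\gamma(z)<\tau(z)$, scale $z$ so that $\tau(z)=1$. Then $z\in\mathrm{conv}(S)$, and $z$ shows that $S\setminus\{\mathbf 0\}$ is not cube-ideal. □

**Lemma 2.3.** *Let $S$ and $S\setminus\{x\}$ be cube-ideal. Suppose a face of $\mathrm{conv}(S)$ is a pyramid with apex $x$ and other vertices $y_1,\dots,y_d$. Then some set $W$ meets every move at $x$, and meets each $x\triangle y_j$ exactly once.*

*Proof.* Assume $x=\mathbf 0$. Every representation of $z=\sum y_j$ uses only vertices of the face, and so has total weight $d$. Thus $\tau(z)=d$, and a set attaining this minimum will do. □

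We say that $S$ is a *chain starting at $x\in S$* if $S\triangle x$ is totally ordered by inclusion. A coordinate *singles out* $x$ if $x$ differs there from all other points of $S$.

**Lemma 2.4.** *Let $S$ be deletion-ideal. If a coordinate singles out $x$, or if $x$ has degree at most $1$, then $S$ is a chain starting at $x$.*

*Proof.* We use induction on $|S|$, and assume that $|S|\ge2$ and no coordinate is constant. In either case some coordinate singles out $x$. So every convex combination of $S$ giving $\frac12\mathbf 1$ puts weight $\frac12$ on $x$, and therefore the rest on $\bar x:=\mathbf 1-x$. By Remark 2.1, $\bar x\in S$ and $x\bar x$ is an edge of $\mathrm{conv}(S)$. By Lemma 2.3 some coordinate singles out $\bar x$. Thus $S\setminus\{\bar x\}$ is a restriction, and induction finishes the proof. □

Two consequences for deletion-ideal sets will be used constantly.

- If $x$ has degree $2$ and $j$ lies in a move at $x$, then $S[z_j=x_j]$ is a chain starting at $x$.
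- Call $t$ a *ray* at $x$ if $x$ and $x\triangle t$ are adjacent vertices of $\mathrm{conv}(S)$. Then $S(x,t)$ is a chain starting at $x$, by Lemmas 2.3 and 2.4.

**Lemma 2.5.** *Let $S$ be deletion-ideal with $\mathbf 0\in S$. The moves at $\mathbf 0$ are pairwise disjoint. In an optimal representation of $z$, every term is a ray and contains exactly one move, and the terms containing a move $N$ have total weight $\min_{i\in N}z_i$.*

*Proof.* Suppose two moves $N,N'$ meet. Choose them with minimal union, and restrict so that $E=N\cup N'$. Any other move meets both. By minimality it therefore contains $N\triangle N'$. So any two moves meet and have union $E$.

By Lemma 2.4 no coordinate lies in all moves. Since $\mathbf 1\in\mathrm{cone}(S)$ by Remark 2.1, we get $\gamma(\mathbf 1)=\tau(\mathbf 1)\ge2$. Shrink the terms of an optimal representation to moves. This gives weights on the moves with total at least $2$ and with load at most $1$ on each coordinate. A coordinate outside one move lies in all the others, so every move has weight at least $1$. This overloads $N\cap N'$.

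So the moves are disjoint, and $\gamma(z)=\tau(z)=\sum_N\min_{i\in N}z_i$. Every term contains a move, and the terms containing $N$ have weight at most $\min_{i\in N}z_i$. The statements about moves follow. Finally, a term that is not a ray has a representation by proper subsets of itself, of total weight greater than $1$, contrary to optimality. □

In particular, for deletion-ideal $S$, the set $W$ of Lemma 2.3 can be taken to consist of one element from each move. We also need a sufficient condition.

**Lemma 2.6.** *Let $\mathbf 0\in S$, and let $\mathrm{conv}(S)$ be described by the bounds and a system $\Phi$ of clauses. Then $S\setminus\{\mathbf 0\}$ is cube-ideal provided that, at $\mathbf 0$,*

*(i) the moves are pairwise disjoint,*

*(ii) every ray contains only one move, and*

*(iii) every tight clause of $\Phi$ is also tight at each move of size at least $2$.*

*Proof.* Take $z\in\mathrm{cone}(S)$, and subtract $(\min_{i\in N}z_i)N$ for each move $N$ of size at least $2$. By (i) and (iii) the remainder is in the cone. Represent it by rays. Each of these contains no move of size at least $2$, and so contains exactly one singleton move. Altogether we have represented $z$ with total weight $\sum_N\min_{i\in N}z_i=\tau(z)$. Now apply Lemma 2.2. □

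## 3 A structure theorem for deletion-ideal sets

A *corner* is a triple $(c,M,N)$, where $M,N$ are distinct moves at $c$ and
$$S(c,M\cup N)=\{c,\ c\triangle M,\ c\triangle N\}.$$
A point $v$ *splits* a move $N$ at $c$ if $c\triangle v$ contains some but not all of $N$. The corner is *split* if some point of $S$ splits $N$. In a chain, three consecutive points form a corner, and no move is split.

A restriction $Z$ is a *factor* of $S$ if $S=Z\times S'$ for some $S'$, after dropping the constant coordinates of $Z$ and reordering. A set is *smooth* if it is reduced and deletion-ideal, and both moves of each corner are singletons. The *facet clauses* of a reduced cube-ideal set are the clauses that define facets of its convex hull. Finally, let
$$C_{2n}:=\{1^a0^{n-a},\ 0^a1^{n-a}:0\le a\le n\}\subseteq\{0,1\}^n,$$
which is a ring for $n\ge2$.

**Theorem 3.1.** *A deletion-ideal set with a split corner has a ring as a factor.*

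**Theorem 3.2.** *If a smooth set has no factor equal to $C_8$ up to twisting and reordering, then its facet clauses form a tame system.*

**Theorem 3.3.** *The $0,1$ solutions of a tame system form a deletion-ideal set.*

*Proof of Theorem 1.2, assuming Theorems 3.1, 3.2 and 3.3.* $(\Rightarrow)$ In a reduced set every move of size at least $2$ is split. So $S$ has a split corner or is smooth. Hence $S$ has a ring factor or is the solution set of a tame system. Factors are reduced and deletion-ideal, so induction applies.

$(\Leftarrow)$ By Theorem 3.3 it is enough to treat a product of two deletion-ideal sets. It is clearly cube-ideal. At any of its points,
$$\gamma(z,z')\ge\gamma(z)+\gamma(z')=\tau(z)+\tau(z')\ge\tau(z,z'),$$
so Lemma 2.2 applies. □

## 4 Split corners and rings

In this section $S$ is deletion-ideal with a split corner $(\mathbf 0,M,N)$. As $S$ is not a chain, every point has degree at least $2$. We write $x:=M$ and $w:=N$ when these sets are regarded as points. Put $G:=E\setminus(M\cup N)$, which is nonempty. A point is *splitting* if it splits $N$. For $k,i\in N$, let
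$$Y_{ki}:=\{z\in S:z_k=1,\ z_i=0\}.$$

**Lemma 4.1.** *Suppose $Y=Y_{ki}$ is nonempty and all its points contain $G$. Take $v\in Y$ with $M\notin\mathrm{cone}\{v'-v:v'\in Y\}$; for instance, $v$ may maximize $|v\cap M|$. Then $x,w,v$ have degree $2$, and $v$ meets $M$.*

*Proof.* The valid inequalities $z_k-z_i\le z_g$, $g\in G$, define a face with vertex set $\{\mathbf 0,x,w\}\cup Y$. There is a linear function $\omega$ with $\omega(x)>0$ that is maximized over $Y$ only at $v$. Changing the coefficients of $z_k$ and $z_i$ preserves these properties, and lets us arrange $\omega(x)=\omega(w)=\omega(v)$.

So $xwv$ is a triangular face, and no coordinate is constant on it. By Lemmas 2.3 and 2.5 its vertices have degree at most $2$. If $v$ avoided $M$, then both $x\triangle w$ and $x\triangle v$ would contain $M$. The set $W$ at $x$ would then be a single element of $M$, which is impossible. □

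**Lemma 4.2.** *If every splitting point contains $G$, then $S$ is a ring.*

*Proof.* By Lemma 4.1, $x$ and $w$ have degree $2$. So $S[z_m=1]$ is a chain starting at $x$ for each $m\in M$, and $S[z_j=1]$ is a chain starting at $w$ for each $j\in N$. Each $Y_{ki}$ is a final segment of the chain $S[z_k=1]$. Let $N'$ be the move at $w$ other than $N$.

**Claim.** *The point $\mathbf 0$ has degree $2$.*

*Proof of Claim.* Suppose $K\subseteq G$ is a third move. We first show:

(1) *The first point $v$ of any nonempty $Y_{ki}$ avoids $M$, and $v\cup M\in S$.*

The sets $v\triangle v'$, $v'\in Y_{ki}$, are nested. So if (1) fails, then $M$ is not in the cone of Lemma 4.1, and hence $v$ has degree $2$ and meets $M$. The move from $v$ to its predecessor contains $i$, so $S[z_i=0]$ is a chain starting at $v$. But it contains $M$ and $K$, and $v\triangle M$ and $v\triangle K$ are incomparable. This proves (1).

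Fix such a point $v$. Then $N'\subseteq w\triangle v$, so $N'\subseteq G$. The restriction $S(\mathbf 0,M\cup N\cup K)$ is not a chain, so $w$ has degree $2$ in it, and thus $N'\subseteq K$. This holds for every third move $K$. Hence every nonzero point of $S$ inside $G$ contains $N'$.

Let $v_0\subseteq v$ be a minimal splitting point, and let $H$ be a maximal point of $S$ properly contained in $v_0$. Then $H\subseteq G$, and $v_0\setminus H$ is a move at $H$ that meets $N$ and differs from it. In particular $H\ne\emptyset$, so $N'\subseteq H$.

Take an optimal representation of $N\cup H$ at $w$. A term containing $N$ does not contain $N'$, so it equals $N$. These terms have weight $1$. The other terms also have weight $1$ and sum to the $0,1$ vector $H$. So they equal $H$, and $N\cup H\in S$. Hence some move at $H$ lies inside $N$. It is disjoint from $v_0\setminus H$, so it leads to a splitting point. Therefore $H=G$.

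We now know that $G$, $v\cup M$ and $c:=G\cup N$ belong to $S$. The sets $c\triangle G$ and $c\triangle(v\cup M)$ are incomparable. So $c$ has two moves $D_1,D_2\subseteq M\cup N$, and we may take $D_1\subseteq c\triangle v=N\setminus v$. No chain $S[z_j=1]$, $j\in N$, contains both $c\triangle D_1$ and $c\triangle D_2$. Hence $N\subseteq D_1\cup D_2$.

These two points therefore meet $N$ in the disjoint nonempty sets $N\setminus D_1$ and $D_1$. Each is the first point of some $Y_{ki}$. By (1), adding $M$ to them gives two incomparable points of the chain $S[z_m=1]$, a contradiction. ◊

By the Claim, every splitting point contains $M$. So the splitting points lie on one chain starting at $x$, and are nested: $u_1\subset\dots\subset u_s$. Choose $k\in u_1\cap N$ and $i\in N\setminus u_s$. The two chains
$$S[z_i=0]:\ \mathbf 0,x,\dots,u_1,\dots,u_s\qquad\text{and}\qquad S[z_k=1]:\ w,\dots,u_s,\dots,u_1$$
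cover $S$. With the edge $\mathbf 0w$, they form a Hamilton cycle of the move graph.

Suppose this cycle has a chord $pq$. Its ends do not lie on one of the two chains together, so we may assume that $p$ avoids $N$ and $q\supseteq N$. Since $\mathbf 0$ and $w$ have degree $2$, we have $p\supseteq M$ and $q\ne w$. Also $q$ avoids $M$, for otherwise $u_1$ lies between $p$ and $q$ on some chain $S[z_m=1]$.

Take an optimal representation at $q$ of $z:=(q\triangle\mathbf 0)+(q\triangle u_1)$. This vector is $2$ on $N\setminus u_1$ and $1$ elsewhere. As $q$ has degree at least $3$, the total weight is at least $3$.

Since $z_i-z_k=1$, the terms leading to splitting points have weight $1$. They exhaust all coordinates outside $q$. So the other terms lead to proper subsets of $q$, which precede $q$ on the chain $S[z_m=0]$ starting $\mathbf 0,w,\dots$, where $m\in M$. These terms all contain the move by which this chain enters $q$. That move lies in $G$, so their weight is at most $1$. The total is at most $2$, a contradiction. □

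In general, choose a splitting point $v$ with $v\cap G$ minimal, and apply Lemma 4.2 to $S(\mathbf 0,M\cup N\cup v)$. We see that *every split corner lies, still split, in a restriction that is a ring.*

**Lemma 4.3.** *Suppose $S$ is a ring without constant coordinates. Then:*

*(i) The splitting points contain $M\cup G$ and are nested, say $u_1\subset\dots\subset u_s$. The cycle reads $\mathbf 0,x,\dots,u_1,\dots,u_s,\dots,w$. The points before $u_1$ avoid $N$, and those after $u_s$ contain $N$.*

*(ii) Every $g\in G$ belongs to a point that is not splitting.*

*(iii) There are no $g\in G$, $k\in N$, $m\in M$ with $z_g\le z_k$ and $z_g\le z_m$ throughout $S$.*

*(iv) No family of moves covering $E$ has a connected intersection graph.*

*(v) At every point other than $w$, the two moves form a corner.*

*(vi) The move $N'\neq N$ at $w$ meets $G$. If it also meets $M$, then $G\subseteq N'$, and every point containing $G$ contains $N'$.*

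*Proof.* Every nonempty proper restriction has a path as its move graph, and so is a chain. In particular, $S[z_g=0]$ has no splitting point for $g\in G$. Now (i) follows from the proof of Lemma 4.2.

If $j,j'$ lie in one move at $c$, then the arcs on which $z_j\ne c_j$ and on which $z_{j'}\ne c_{j'}$ are nested. This gives a valid clause with two literals. Such clauses are tight at $\frac12\mathbf 1$. So the points in a convex combination giving $\frac12\mathbf 1$ are tight for all of them, and split no move. By Remark 2.1, applied after a deletion, such a combination can avoid any prescribed point.

This gives (ii) at once. If (iii) failed, a point of the combination with $z_g=0$ would contain neither $M$ nor $N$. It would thus be $\mathbf 0$, which we can avoid. If (iv) failed, at most two points would split no move, and we could avoid one of them.

For (v), if the two moves at $c$ do not cover $E$, then they span a chain and form a corner. Suppose they cover $E$ and $c\ne w$. Clearly $c\ne\mathbf 0$. Each element of $N$ changes on the edge $\mathbf 0w$ and on exactly one other edge. All $s+1$ edges incident with splitting points arise in this way. So $s=1$, $c=u_1$, and both moves at $c$ meet $N$, contrary to (iv).

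For (vi), $N'\not\subseteq M$ by the definition of a corner. If $m\in N'\cap M$, then $w\cup N'$ is the last point of the chain $S[z_m=1]$ starting at $x$, so it contains $G$. The arcs of $m$ and of any $g\in G$ are then nested, and the point $x$ shows that $z_g\le z_m$. □

## 5 Proof of Theorem 3.1

Call a restriction of a deletion-ideal set *bad* if it is a ring with a split corner and is not a factor. By §4 it suffices to show that bad restrictions do not exist. Suppose $S$ has one, with $|E|$ minimum.

Let $Z$ be any bad restriction of $S$, and let $J$ be its set of constant coordinates. The projection of $S$ onto $J$ has a connected move graph. So it has two adjacent points such that the fibre over the first equals $Z$ and the fibre over the second does not. These two fibres form a restriction, in which the nonconstant coordinates of $J$ are duplicates. By minimality $|J|=1$. After twisting, $Z=S[z_h=0]$ for a coordinate $h$. We note:

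(2) *If $j\ne h$, and a restriction fixing only $j$ contains a corner of $Z$ as a split corner, then this restriction is bad.*

Indeed, it contains a ring $Z'$ in which the corner is split. Since fixing $j$ in $Z$ gives a chain, $h$ is not constant on $Z'$. If $Z'$ were a factor of $S$, then $Z$ would be the product of the chain $Z'[z_h=0]$ with another set, both having at least two points. The ring $Z$ would then be a $4$-cycle without corners. So $Z'$ is bad, its only constant coordinate is $j$, and (2) follows.

Let $(\mathbf 0,M,N)$ be a split corner of $Z$. We use $x,w,G,N',u_1,\dots,u_s$ as in Lemma 4.3 for $Z$, so that $E=M\cup N\cup G\cup h$. Put $u:=u_s$. The sets $Y_{ki}$ are taken in $S$. The claims below hold for every bad restriction and each of its split corners.

**Claim 1.** *Let $k\in N\cap u$ and $i\in N\setminus u$, and suppose all points of $Y_{ki}$ contain $G$. If $v\in Y_{ki}$ contains $N'$, then $v$ contains $M$.*

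*Proof of Claim.* We may assume $h\in v$. If $w$ has degree $2$ in $S$, then $v$ follows $u$ on the chain $S[z_k=1]$ starting at $w$, and we are done. Otherwise $w$ has a third move $K$, and $h\in K$.

Take an optimal representation at $w$ of $z:=(w\triangle u)+(w\triangle v)$. The terms containing $K$ have weight $1$, and so exhaust $h$. The terms containing $N'$ have weight $2$. Pick $g\in N'\cap G$. No term contains $k$, so every term containing $i$ contains $g$. Since $z_i=z_g=2$, the converse holds too. Hence the terms containing $N'$ lead to points of $Y_{ki}\cap Z$, and so contain $M$. Thus $z$ equals $2$ on $M$, as required. ◊

**Claim 2.** *No two bad restrictions share a corner that is split in both.*

*Proof of Claim.* Suppose $Z$ and $Z'$ share $(\mathbf 0,M,N)$ in this way. Then $Z'=S[z_g=0]$ for some $g\in G$.

We first show that $\mathbf 0$ has a third move. The set $Z\cap Z'$ is an arc of both rings. Beyond its end on the side of $x$, let $p\in Z$ and $p'\in Z'$ be the next points. Define $q,q'$ likewise on the side of $w$. Then $p,p'$ are incomparable, and so are $q,q'$.

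If $\mathbf 0$ had degree $2$, each $S[z_j=0]$ with $j\in M\cup N$ would be a chain starting at $\mathbf 0$. Hence $N\subseteq p\cup p'$ and $M\subseteq q\cup q'$. By Lemma 4.3 (i), neither $p$ nor $p'$ contains $N$, so both meet it. By symmetry assume that $q$ meets $M$. For $k\in p\cap N$ and $m\in q\cap M$, the arc of $g$ in $Z$ then lies within the arcs of both $k$ and $m$. This contradicts Lemma 4.3 (iii).

So there is a third move $K\subseteq G\cup h$ at $\mathbf 0$. It is a move of neither ring, so $g,h\in K$.

Fix $k\in N\cap u$ and $i\in N\setminus u$. Let $t$ maximize $z_k-z_i$ over $Z'[z_h=1]$, with value $\alpha$. By Lemma 4.3 (ii), $\alpha\ge0$. The inequality
$$z_k-z_i\le z_g+\alpha z_h$$
is valid on $S$ and tight at $u$ and $t$. An optimal representation of $u+t$ at $\mathbf 0$ has a term $v$ that contains $K$, and hence does not contain $M$. As $v$ is tight, we get $\alpha=0$ and $v\in Y_{ki}$.

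In particular $Z'$ misses $Y_{ki}$. This holds for every choice of $Z'$, so by (2) all points of $Y_{ki}$ contain $G$. By Claim 1, $v$ does not contain $N'$. We conclude:

(3) *Whenever two bad restrictions share a corner $(\mathbf 0,M,N)$ split in both, the move $N'$ of either one meets $M$.*

By Lemma 4.3 (vi), $G\subseteq N'$. Let $M'$ be the other move of $Z$ at $w':=w\cup N'$, so that $M'\subseteq M\cup N$. By Lemma 4.3 (v), $(w',M',N')$ is a corner. It is split in $Z$ by $x$, and in $Z'':=S[z_k=1]$ by $v$. By (2), $Z''$ is bad.

Apply (3) to this new corner. In both $Z$ and $Z''$, the move at $w$ other than $N'$ meets $M'$. In $Z$ this move is $N$. In $Z''$ it avoids $k$, so it is disjoint from $N$. Hence $M'$ meets both $N$ and $M$. Now the moves $N,M',M,N'$ contradict Lemma 4.3 (iv). ◊

By (2) and Claim 2, every point of $S$ that splits $N$ contains $G$.

**Claim 3.** *If a move of $Z$ is split in $Z$, then every point of $S$ agrees on that move with some point of $Z$.*

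*Proof of Claim.* By Lemma 4.3 (v) the move belongs to a split corner, so we may assume it is $N$. The sets $z\cap N$, $z\in Z$, are nested and run from $\emptyset$ to $N$. So if the claim fails, some nonempty $Y_{ki}$ is disjoint from $Z$. Its points contain $G\cup h$.

By Lemma 4.1, $x$ and $w$ have degree $2$ in $S$, and some $v\in Y_{ki}$ contains an element $m\in M$. As $h\in v$, the point $v$ follows $u_s$ on the chain $S[z_m=1]$. It also follows $u_1$ on the chain $S[z_j=1]$, for $j\in u_1\cap N$. So
$$u_s\cap N\subseteq v\cap N\subseteq u_1\cap N.$$
Thus $u_1\in Y_{ki}$, a contradiction. ◊

**Claim 4.** *If $t\in S$ and $h\in t$, then $t\setminus h\in Z$.*

*Proof of Claim.* Let $B$ and $D$ be the moves of $Z$ from $u$ to its predecessor and its successor in Lemma 4.3 (i). Choose $k\in B\cap N$ and $i\in D\cap N$. A point of $Y_{ki}$ contains $G$. By Claim 3 and Lemma 4.3 (vi), it agrees with $u$ on $N$ and contains $N'$. So Claim 1 gives
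$$Y_{ki}\subseteq\{u,\ u\cup h\}.$$

In $Z$, every point with $z_k=0$ differs from $u$ on all of $B$, and every point with $z_i=1$ differs from $u$ on all of $D$. By Claim 3 the same holds in $S$. Indeed, $B$ lies in $N$ or is split by $w$, while $D$ lies in $N$ or is split by $\mathbf 0$.

We may assume $t\notin Y_{ki}$, so $t_k=t_i$ by Claim 3. Suppose first that $t_k=t_i=0$. The moves at $u$ in $S[z_i=0]$ are $B$ and possibly $\{h\}$.

If $\{h\}$ is a move, take an optimal representation of $u\triangle t$ at $u$. The terms containing $h$ do not contain $B$, so they equal $\{h\}$. The other terms have weight $1$, so they equal $(u\triangle t)\setminus h$. Hence $t\setminus h\in Z$.

If $\{h\}$ is not a move, then $S[z_i=0]$ is a chain starting at $u$, on which $t$ follows $\mathbf 0$. So $t$ avoids $u$, and Claim 3 gives $t\setminus h=\mathbf 0$.

The case $t_k=t_i=1$ is the same, with $S[z_k=1]$, $D$ and $w$ in place of $S[z_i=0]$, $B$ and $\mathbf 0$. ◊

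Thus $Q:=\{t\setminus h:t\in S,\ h\in t\}$ is a nonempty subset of $Z$. As $S$ is not a chain, $|Q|\ge2$ by Lemma 2.4.

Let $c\in Q\setminus\{w\}$, with moves $B_1,B_2$ in $Z$. These form a corner. The restriction $S(c,B_1\cup B_2\cup h)$ is not a chain, since $c$ has degree $3$ in it. If $c\triangle B_j\notin Q$, then any element of $B_j$ singles out $c\triangle B_j$ in this restriction, contrary to Lemma 2.4. So both neighbours of $c$ are in $Q$. Going around the cycle gives $Q=Z$. Hence $Z$ is a factor of $S$, a contradiction. □

## 6 Smooth sets and proof of Theorem 3.2

If a restriction of a smooth set is a chain with at least three points, then its moves are singletons. Note also that no coordinate is constant on the facet defined by a facet clause.

**Lemma 6.1.** *Let $S$ be smooth with $\mathbf 0\in S$, and let $N$ be a move at $\mathbf 0$ with $|N|\ge2$. Then*

*(i) $M\cup N\in S$ for every other move $M$ at $\mathbf 0$, and*

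*(ii) every facet clause tight at $\mathbf 0$ is tight at $N$.*

*Proof.* (i) Restrict to $M\cup N$, so that $\mathbf 0$ has degree $2$. Any move at the point $N$, other than $N$ itself, is some $M'\subseteq M$. If $m\in M\setminus M'$, then $S[z_m=0]$ is a chain with at least three points and with the move $N$, which is impossible. If there is no such move, then by Lemma 2.4 the whole restriction is such a chain. So $M$ is a move at $N$.

(ii) The sum of the vertices of the facet is positive in every coordinate. An optimal representation of this sum has a term $t\supseteq N$, which lies on the facet. As $t$ is a ray, $S(\mathbf 0,t)$ is a chain. Hence $t=N$. □

**Lemma 6.2.** *Every projection of a smooth set is smooth.*

*Proof.* Let $S'$ be obtained from a smooth set $S$ by dropping coordinate $n$. It is reduced and cube-ideal. Consider a point of $S'$, which we may take to be $\mathbf 0$.

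Every move at this point is the projection of a move at one of its lifts in $S$. If there are two lifts, then by Lemma 6.1 (i) each move of size at least $2$ is a move at both. So two moves at $\mathbf 0$, not both singletons, come from moves at a common lift. They are therefore disjoint, and by Lemma 6.1 (i) they do not form a corner.

It remains to show that $S'\setminus\{\mathbf 0\}$ is cube-ideal. If $\mathbf 0$ has one lift, this set is a projection of a cube-ideal set. Otherwise we apply Lemma 2.6. We have checked (i). Condition (iii) follows from Lemma 6.1 (ii), as facet clauses of $S'$ are facet clauses of $S$.

For (ii), suppose a ray $t$ contains two moves. Set the coordinates outside $t\cup n$ to zero. If $t$ has one lift, then $S'\setminus\{t\}$ is cube-ideal, so a coordinate singles out $t$ by Lemma 2.3. It singles out the lift as well. Then $S$, and hence $S'$, is a chain from $t$ to $\mathbf 0$, a contradiction.

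So $t$ has two lifts. Each of $S[z_n=0]$ and $S[z_n=1]$ is then a chain from $\mathbf 0$ to $t$, because $t$ is a ray in both. Their first moves are the two moves inside $t$. So both chains have singleton moves, and they define orderings $<_0$ and $<_1$ of $t$ with different first elements.

Let $I$ be the longest initial segment of $<_0$ that occurs consecutively, and in the same order, in $<_1$. Then $I\neq t$. Let $k$ be its last element, and let $a$ be the next element of $<_0$. If $I$ is a final segment of $<_1$, then $I$ and $t\setminus I$ belong to $S'$, and $t$ is not a ray. So some element follows $k$ in both orderings.

Consequently $S[z_k=1]$ is not a chain starting at $I$. Hence there is a move from $I$ to a point $I'\cup n$ with $k\in I'$. We have $I'\ne I$, since the orderings start differently. So this move has size at least $2$, and it is disjoint from the moves $\{k\}$ and $\{a\}$ at $I$. By Lemma 6.1 (i), the sets $I'\setminus k$, $I'$ and $I'\cup a$ are all initial segments of $<_1$. This contradicts the maximality of $I$. □

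Two facet clauses form an *offending pair* if they have a common literal and clash in at most one coordinate.

**Lemma 6.3.** *Suppose a smooth set $S$ has an offending pair, and every offending pair involves all coordinates. Then $S=C_8$ up to twisting and reordering.*

*Proof.*

**Claim 1.** *There are distinct facet clauses $C,D$, a common literal $\ell$, and $x\in S$ with $C(x)+D(x)-2\ell(x)\le1$.*

*Proof of Claim.* Suppose not. Then two facet clauses tight at the same point of $S$ have different true literals there. We also have:

(4) *If two facet clauses tight at $x\in S$ have a common literal, then each contains the negation of the true literal of the other.*

To see this, let $x=\mathbf 0$, and write the clauses as $z(B)-z_j\ge0$ and $z(B')-z_k\ge0$, with $c\in B\cap B'$. By assumption
$$z(B)-z_j+z(B')-z_k-2z_c\ge0$$
is valid. So it is a nonnegative combination of the facet inequalities tight at $\mathbf 0$. Among these, only our first clause has a negative coefficient on $z_j$. If $j\notin B'$, its multiplier is therefore at least $1$, and $z(B')-z_k\ge2z_c$ is valid. Then $z_c$ vanishes on the second facet, which is impossible. This proves (4).

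Take an offending pair $C,D$ with common literal $\ell$. They do not have the same coordinates. Otherwise they would differ in just one sign, and their common part would be a stronger valid clause. Say coordinate $a$ occurs in $C$ and not in $D$.

Among the points of $S$ with $C(x)=\ell(x)=1$, choose $x$ minimizing $D(x)$. By assumption $D(x)\ge3$. Let $T$ be the set of coordinates outside $C$ on which $D$ has a literal true at $x$. Then $T\ne\emptyset$, and by the choice of $x$ no move at $x$ lies in $T$. So $T\notin\mathrm{cone}(S\triangle x)$. Hence some facet clause $F$, tight at $x$, has its true literal in $T$ and has no other coordinate in $T$.

By (4), $F$ and $C$ have no common literal. So the only coordinate they can share is that of $\ell$. It follows that $F$ and $D$ can clash only there. They have a common literal in $T$, so they form an offending pair that misses $a$, a contradiction. ◊

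**Claim 2.** *Two facet clauses with a common literal and no clash meet in a face of codimension $2$.*

*Proof of Claim.* Take $C,D,\ell,x$ as in Claim 1, with $\ell=z_n$. Let $P'$ be the projection of $\mathrm{conv}(S)$ along coordinate $n$. For each facet clause $F\ni\ell$, put $\varphi_F:=1-F+\ell$, an affine function on $P'$. The lower boundary of $\mathrm{conv}(S)$ is the graph of $\varphi:=\max(0,\max_F\varphi_F)$, and each $F$ gives a linear piece of $\varphi$.

We may assume $\varphi_C(x)=1$ and $\varphi_D(x)\ge0$. Since $\varphi_D$ is positive somewhere on $P'$, the convex open subsets of the interior of $P'$ where $\varphi_C>0$ and where $\varphi_D>0$ intersect. Their union is connected and meets the interiors of two pieces. So two pieces share a wall on which $\varphi$ is not identically zero. The corresponding facets meet in codimension $2$, and have a common vertex with $z_n=1$. All their other literals are false at that vertex, so they do not clash. ◊

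After twisting, write these two clauses as
$$C:\ z(L)+z(A)\ge1,\qquad D:\ z(L)+z(B)\ge1,$$
where $L,A,B$ are nonempty and partition $E$. We write small sets as words. The vertices of the common face $R$ are singletons $\ell\in L$ and pairs $ab$ with $a\in A$ and $b\in B$. They span a linear space of dimension $|E|-1$. So all the singletons occur, and the pairs form a connected spanning bipartite graph $H$ on $A\cup B$.

The face $R$ is a pyramid with apex $\ell$, for each $\ell\in L$. Let $W_\ell$ be given by Lemma 2.3. If $\ell\in W_\ell$, then $W_\ell=\{\ell\}$ and $S$ is a chain. But a reduced chain has facet clauses $z_1\ge z_2\ge\cdots$ after twisting and reordering, and so has no offending pair. Thus, as $H$ is connected,
$$W_\ell=(L\setminus\ell)\cup A\quad\text{or}\quad W_\ell=(L\setminus\ell)\cup B.$$
In particular, $\ell a$ and $\ell b$ are never both in $S$.

By symmetry, suppose the first alternative holds for some $\ell$. Given $a\in A$, set the coordinates in $W_\ell\setminus a$ to zero. Then $a$ singles out the point $\ell$, so we get a chain. Hence $a$ has only one neighbour in $H$. It follows that $B=\{b\}$.

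The facet $C$ has a vertex outside $R$, which must be $\ell'b$ for some $\ell'\in L$. The second alternative then holds for $\ell'$. By the same argument $A=\{a\}$, and $\ell a\in S$ for some $\ell\in L\setminus\ell'$.

Suppose $L$ has a third element $\ell''$. By symmetry assume $\ell''b\notin S$, and set the remaining coordinates of $L$ to zero. Then $C$ defines a pyramid with apex $\ell'b$ and other vertices $\ell,\ell',\ell'',ab$. Lemma 2.3 forces $W=\{a,b\}$ at the apex. So the points with $z_a=0$ form a chain starting at $\ell'b$. But such a chain cannot contain both $\ell$ and $\ell''$.

Hence $L=\{\ell,\ell'\}$, and the same computation gives $W=\{a,b\}$ at both $\ell'b$ and $\ell a$. So $S[z_a=0]$ and $S[z_a=1]$ are chains, each with at most four points. The first has singleton moves, so it is $\ell'b,\ell',\ell\ell',\ell$.

The move at $\ell'b$ containing $a$ lies in $\{\ell',a\}$. It is a singleton, for otherwise Lemma 6.1 (i) would put the point $a$ in $S$. So $\ell'ab\in S$, and likewise $\ell ab\in S$. Thus $S$ is the cycle
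$$\ell'b,\ \ \ell',\ \ \ell\ell',\ \ \ell,\ \ \ell a,\ \ \ell ab,\ \ ab,\ \ \ell'ab,$$
which is a copy of $C_8$. □

**Lemma 6.4.** *If $C_8$ is a projection of a smooth set $S$, then it is a factor of $S$.*

*Proof.* The facets
$$z_2\le z_1+z_3,\quad z_2\le z_1+z_4,\quad z_3\le z_1+z_4,\quad z_3\le z_2+z_4$$
of $\mathrm{conv}(C_8)$ meet only in $\mathbf 0$, and all points of $C_8$ are equivalent under its symmetries. So by Lemma 6.1 (ii), every move of $S$ that meets the first four coordinates is a singleton.

We use induction on the number of other coordinates. Dropping one of them, say $g$, gives a product $C_8\times S'$ by Lemma 6.2 and induction. Fixing a point of $S'$ gives a restriction $T\subseteq C_8\times\{0,1\}$ of $S$ that projects onto $C_8$. It suffices to show that $g$ is constant on $T$ or $T=C_8\times\{0,1\}$. All moves of $T$ are singletons.

Suppose a lift of $c\in C_8$ has degree $3$. Apply Lemma 2.4 to the restriction spanned by its three moves. It shows that both neighbours of $c$ have two lifts. Each of them then has a lift of degree $3$. Continuing around the cycle gives $T=C_8\times\{0,1\}$.

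Otherwise $T$ is a ring, since it is not a chain. Suppose $g$ is not constant. Then $T$ has ten edges and both sides of each coordinate are chains, so $T$ is a copy of $C_{10}$. Every clause valid for $C_{10}$ has at least three literals, and so holds at $\frac13(1,2,1,2,1)$. This point violates the valid inequality $z_1-z_2+z_3-z_4+z_5\ge0$. So $C_{10}$ is not cube-ideal, a contradiction. □

*Proof of Theorem 3.2.* Suppose some projection of $S$, possibly $S$ itself, has an offending pair. Choose one with the fewest coordinates. Dropping a coordinate not used by a facet clause leaves it a facet clause, so each offending pair involves all coordinates. Lemmas 6.2, 6.3 and 6.4 then give a factor $C_8$. So no projection has an offending pair.

Suppose facet clauses $F_1,F_2,F_3$ form a triad, and project onto their coordinates. The three pairs clash in three different $2$-subsets of a $3$-set, say $\{1,2,3\}$. After twisting and reordering, each $F_j$ uses all of $1,2,3$, and its only negative literal is $1-z_j$.

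A facet clause violated by $\mathbf 0$ would form an offending pair with some $F_j$. So $\mathbf 0\in S$. A facet clause violated by $\{1,2\}$ would then contain a negative literal, say $1-z_1$, and could clash with $F_1$ only in coordinate $2$. So $\{1,2\}\in S$, and likewise $\{1,3\}\in S$. Since $\{j\}$ violates $F_j$, these two sets are intersecting moves at $\mathbf 0$, contrary to Lemma 2.5. □

## 7 Tame systems and Theorem 3.3

Let $\Phi$ be a tame system. Let $P\subseteq[0,1]^n$ be the polytope it defines, and let $S$ be its set of $0,1$ solutions.

**Lemma 7.1.** *For an integer $k\ge1$ and integral vectors $a,b$, all vertices of $\{y\in kP:a\le y\le b\}$ are integral. In particular, $P=\mathrm{conv}(S)$.*

*Proof.* Let $y$ be a vertex. Two clauses $C,D\in\Phi$ with a common literal $\ell$ satisfy $C+D\ge2+2\ell$ on $[0,1]^n$. So if both are tight at $y/k$, then $\ell(y/k)=0$. Hence, in the matrix of tight clauses, each column of a fractional coordinate of $y$ has at most one entry $+1$ and at most one entry $-1$. These columns form a totally unimodular matrix. They determine the fractional coordinates from an integral right-hand side, so there are none. □

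Fix a point of $S$ and twist it to $\mathbf 0$. A clause tight there has the form $z_j\le z(B_j)$, and we call $j$ its *head*. Two such clauses with the same head would have a common literal and no clash. So heads are distinct. A coordinate that is not a head is *free*. Define a digraph on $E$ with an arc from each head $j$ to each element of $B_j$.

**Lemma 7.2.** *Any two in-neighbours of a vertex form a directed $2$-cycle. Every vertex has in-degree at most $2$, and every vertex on a directed cycle has in-degree $1$.*

*Proof.* The clauses of two in-neighbours have a common literal, and they can clash only in their heads. This gives the first statement. Three vertices that pairwise form $2$-cycles give a triad, so in-degrees are at most $2$.

Let $\{i,j\}$ be a $2$-cycle, and suppose a third vertex $l$ has an arc to $j$. Then $\{l,i\}$ is a $2$-cycle. So $l$ and $j$ both have arcs to $i$, and $\{l,j\}$ is a $2$-cycle too. This gives a triad. Hence no arc enters a $2$-cycle from outside.

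Finally, suppose a vertex $c$ of a directed cycle has two in-neighbours. They form a $2$-cycle that avoids $c$, and the directed cycle must enter it, a contradiction. □

*Proof of Theorem 3.3.* By Lemma 7.1, $S$ is cube-ideal and
$$\mathrm{cone}(S)=\{z\ge\mathbf 0:z_j\le z(B_j)\text{ for every head }j\}.$$
We check the conditions of Lemma 2.6. The support of a nonzero vector of this cone contains a free vertex or a directed cycle. The free singletons and the vertex sets of directed cycles lie in the cone, and they are pairwise disjoint by Lemma 7.2. So they are exactly the moves, and (i) holds. Condition (iii) holds because vertices on directed cycles have in-degree $1$.

Let $t$ be a ray. If $t$ contains a directed cycle $N$, then $t\setminus N$ is in the cone by (iii), so $t=N$. Otherwise $t$ induces an acyclic digraph with in-degrees at most $1$, whose sinks are exactly its free vertices. Partition it into directed paths, each ending at a sink. Every such path is in the cone. So there is only one path, and (ii) holds. □

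## 8 The cuboid of a deletion-ideal set has the max-flow min-cut property

We begin with a two-colouring result for tame systems.

**Lemma 8.1.** *If every clause of a tame system has at least two literals, then there is a $0,1$ point $x$ such that both $x$ and $\mathbf 1-x$ are solutions.*

*Proof.* Call a clause *full* at a point if all its literals are true there. We need a solution at which no clause is full.

**Claim.** *A clause $C$ that is full at a solution has at least two free coordinates there.*

*Proof of Claim.* Twist the solution to $\mathbf 0$, and consider the digraph induced on the set $T$ of coordinates of $C$. The clause of a head $j\in T$ has a literal in common with $C$, so it clashes with $C$ twice. Thus $j$ has at least two out-neighbours in $T$.

Suppose at most one vertex of $T$ is free. Then $|T|\ge3$, and there are at least $2|T|-2>|T|$ arcs. By Lemma 7.2, $T$ contains a $2$-cycle $\{i,j\}$, whose vertices have in-degree $1$. So all other vertices have in-degree $2$. Their in-neighbours lie on a $2$-cycle, and must therefore be $i$ and $j$. Hence these other vertices have no out-neighbour in $T$, and are free. So $|T|=3$, and $C$ forms a triad with the clauses of $i$ and $j$. ◊

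Since $\frac12\mathbf 1$ satisfies the system, Lemma 7.1 gives a $0,1$ solution. Choose a solution $x_0$ with the fewest full clauses, and suppose $C_0$ is full at $x_0$.

Given $x_r$ and $C_r$, choose a free coordinate $j_r$ of $C_r$, with $j_r\ne j_{r-1}$ when $r\ge1$. Then $x_{r+1}:=x_r\triangle j_r$ is a solution, and $C_r$ is no longer full. Every newly full clause contains the literal that has just become true. Clauses full at one point do not clash, so there is at most one such clause. By minimality there is exactly one. Call it $C_{r+1}$. Then $x_{r+1}$ again has the fewest full clauses, and the process continues indefinitely.

Let $t$ be least such that $C_t$ has a literal in common with some $C_s$, $s<t$. For $r\le t-2$, the coordinate $j_r$ occurs with opposite signs in $C_r$ and $C_{r+1}$. So it occurs in no other clause among $C_0,\dots,C_{t-1}$.

Suppose $s\le t-2$ and $j_{t-1}$ occurs in $C_s$. Its sign there is opposite to its sign in $C_{t-1}$, so $j_{t-1}=j_r$ for some $r$ with $s\le r\le t-2$. This forces $r=t-2$, which we excluded.

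Thus, of the steps from $x_s$ to $x_t$, only the first changes a coordinate of $C_s$. So $C_s\ne C_t$, and these clauses clash at most once. This contradicts tameness. □

*Proof of Theorem 1.3.* The conclusion is preserved by taking products, and by adding constant or duplicate coordinates. By Theorem 1.2 there are two cases.

Suppose $S$ is a ring, and write $p=\sum_{c\in S}\lambda_c c$ as a convex combination. Lay half-open intervals of lengths $\lambda_c$ around a circle of length $1$, in the order of the cycle. Place $k$ equally spaced marks on the circle, and let $z^1,\dots,z^k$ be the points whose intervals contain them. The intervals of the points containing $i$ form an arc of length $p_i$. This arc holds $\lfloor kp_i\rfloor$ or $\lceil kp_i\rceil$ marks, as required.

Now suppose $S$ is the solution set of a tame system $\Phi$. By Lemma 7.1 there is an integral $y\in kP$ with $\lfloor kp\rfloor\le y\le\lceil kp\rceil$. Write $y=z^1+\dots+z^k$ with each $z^j\in\{0,1\}^n$, so as to minimize the number of pairs $(j,C)$ for which $z^j$ violates $C\in\Phi$.

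Suppose $z^1$ violates $C$. Since $\sum_jC(z^j)\ge k$, we may assume $C(z^2)\ge2$. Put $I:=z^1\triangle z^2$. Consider the clauses that have at least two literals on $I$, and whose other literals are all false at $z^1$. The clause $C$ is one of them. They do not clash outside $I$, so their parts on $I$ form a tame system.

Use Lemma 8.1 to replace $z^1$ and $z^2$ on $I$ by two complementary solutions of this system. The sum $y$ is unchanged. The clauses under consideration now hold at both points, and every other clause is violated as often as before. This contradicts minimality. Hence every $z^j$ lies in $S$. □

*Proof of Theorem 1.1.* Let $S$ be nonempty and deletion-ideal, and let $\kappa\in\mathbb Z_+^{2n}$. We must show that $(D)$ has an integral optimum. As the cuboid is ideal, the optimal value $k$ is an integer, and we may assume $k\ge1$. Dividing an optimal solution of $(D)$ by $k$ gives a point $p\in\mathrm{conv}(S)$ with
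$$k-\kappa_{2i}\le kp_i\le\kappa_{2i-1}\qquad(i=1,\dots,n).$$
These bounds are integers, so they also hold for the sum $z^1+\dots+z^k$ given by Theorem 1.3. The corresponding $k$ members of the cuboid, counted with multiplicity, form an integral optimal solution of $(D)$. □
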